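# Looking Ahead Versus Looking Behind in Linearized Leading Cruise Control: A Sharp String Stability Threshold for Static Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**—In Leading Cruise Control (LCC), a connected and autonomous vehicle (CAV) feeds back the states of $m$ human-driven vehicles (HDVs) ahead and $n$ behind. We ask how long a string of followers each direction can make head-to-tail string stable. We study the static LCC controller on the linearized model, with identical, delay-free drivers of peak amplification $M>1$. When the CAV only looks ahead, with unrestricted gains, the smallest sufficient $m$ is $(M-1)n+\Theta(n^{1/3})$. If $m$ falls short of this by a fixed proportion, looking behind can compensate only with gains exponential in $n$, even if every follower is monitored. For a bounded range behind, we give the exponent in closed form. If all gains are bounded by a large $K$, the greatest possible number of followers is of order $m+\log K$.

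## I. Introduction

Human drivers often amplify velocity perturbations, so that a small fluctuation grows as it travels upstream. A CAV can counter this by using the states of other vehicles. In Connected Cruise Control (CCC), it responds to several vehicles ahead [2], [3]. In LCC, introduced by Wang, Zheng, Chen, Xu and Li [1], it also responds to vehicles behind. A common design goal is head-to-tail string stability: at every nonzero frequency, the last vehicle should fluctuate less than the first.

The number of HDVs that one automated vehicle can handle has been studied in several settings. Wu, Bayen and Mehta [4], and recently Bahavarnia and Taha [5], bound the penetration rate on a ring road for vehicles that respond only to their predecessor. Molnár et al. [6] note that a fixed controller of this kind cannot handle arbitrarily many string unstable followers, and they derive stability charts for feedback from one vehicle behind. Guo, Orosz and Molnár [7] use such charts to find how many HDVs fit between two CAVs. Middleton and Braslavsky [8] bound amplification from below in formations with limited communication range. To our knowledge, it is not known how the range and gains of the LCC controller must scale with the number of followers.

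### A. The Value of Each Direction

For $m=n=2$, the computations in [1] show larger string stable regions for looking-behind gains than for looking-ahead gains. This suggests that a CAV with many followers should mainly listen to them. We therefore ask: *how many followers does one more vehicle ahead pay for, and what does it cost to replace it by information from behind?*

For long strings, the comparison favors looking ahead. The looking-ahead gains place zeros of the transfer function, and these may lie anywhere. The looking-behind gains place poles, and stability confines these to the left half-plane.

### B. Contributions

All results concern the linearized model with identical, delay-free, string unstable drivers, and the static controller of [1]. Let $N=m+n+1$.

- With unrestricted looking-ahead gains and no looking behind, the CAV must monitor asymptotically a fraction $1-1/M$ of the string. The correction is of exact order $n^{1/3}$ vehicles (Theorem 1).
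- If $n/N$ exceeds $1/M$ by a fixed amount, the looking-behind gains must be exponentially large. We find the exact exponent when the range behind is $o(N)$ (Theorem 2). The gains remain exponential when all followers are monitored (Theorem 3).
- Bounded looking-ahead gains handle a number of followers proportional to $m$ (Theorem 4). Under a large common bound $K$ on all gains, the greatest number of followers is of order $m+\log K$ (Corollary 1).

The main step is a reduction to *incomplete polynomials*. Lorentz [9] showed that a polynomial of degree $N$ divisible by $t^n$ is small on compact subsets of $[0,(n/N)^2)$, relative to its maximum on $[0,1]$. Sharpness and precise bounds are in [10], [11], and Lemmas 2 and 3 adapt methods from that theory. We also use Sonin's monotonicity argument [12] and an estimate from the stability theory of difference schemes [13]. All the versions needed are proved here.

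Section II sets up the model. Sections III and IV treat looking ahead and looking behind. Section V treats bounded gains and gives an example, and Section VI concludes.

## II. Modeling Framework

### A. Linearized Dynamics and Controller

The CAV has index $0$. The HDVs ahead are indexed by $\mathcal P=\{-m,\dots,-1\}$ and those behind by $\mathcal F=\{1,\dots,n\}$, where $m\ge0$ and $n\ge1$. The head vehicle has velocity error $\tilde v_{\rm h}=\tilde v_{-m-1}$. As in [1], the spacing and velocity errors satisfy $\dot{\tilde s}_i=\tilde v_{i-1}-\tilde v_i$ and

$$\dot{\tilde v}_i=\alpha_1\tilde s_i-\alpha_2\tilde v_i+\alpha_3\tilde v_{i-1}\qquad(i\ne0),$$

$$\dot{\tilde v}_0=\alpha_1\tilde s_0-\alpha_2\tilde v_0+\alpha_3\tilde v_{-1}+\sum_{i\in\mathcal P\cup\mathcal F}(\mu_i\tilde s_i+k_i\tilde v_i),\tag{1}$$

with $\alpha_1>0$ and $\alpha_2>\alpha_3>0$. The real gains $\mu_i,k_i$ are *looking-ahead* gains for $i\in\mathcal P$ and *looking-behind* gains for $i\in\mathcal F$. Let $\Gamma(s)$ be the transfer function from $\tilde v_{\rm h}$ to $\tilde v_n$, and let $j^2=-1$.

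**Definition 1.** A choice of gains is an *admissible design* if the closed loop is asymptotically stable and $|\Gamma(j\omega)|<1$ for all $\omega>0$.

One HDV has transfer function

$$T=\varphi/\gamma,\qquad\varphi(s)=\alpha_3s+\alpha_1,\qquad\gamma(s)=s^2+\alpha_2s+\alpha_1 .$$

We assume throughout that it is string unstable, that is,

$$\omega_c^2:=2\alpha_1+\alpha_3^2-\alpha_2^2>0 .$$

The controllability condition of [1] then holds automatically, because

$$2(\alpha_1-\alpha_2\alpha_3+\alpha_3^2)=\omega_c^2+(\alpha_2-\alpha_3)^2>0.\tag{2}$$

In particular, $\varphi$ and $\gamma$ are coprime. With $x=\omega^2$, we have $|T(j\omega)|^2=\xi(x)$, where

$$\xi=p/q,\qquad p(x)=\alpha_1^2+\alpha_3^2x,\qquad q(x)=p(x)+x(x-\omega_c^2).$$

Thus $|T(j\omega)|>1$ exactly when $0<|\omega|<\omega_c$. Put $M=\max_\omega|T(j\omega)|>1$.

The polynomials $p,q$ are coprime, so $\xi$ has degree two. On $[0,\omega_c^2]$ it takes each value in $[1,M^2]$ twice, counting multiplicity. Hence these values have no other preimages on the Riemann sphere:

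$$\xi^{-1}([1,M^2])=[0,\omega_c^2].\tag{3}$$

Below, $c,C$ and their numbered versions are positive constants depending only on $\alpha_1,\alpha_2,\alpha_3$.

### B. Head-to-Tail Transfer Function

Put $\ell_i(s)=\mu_i(s+\alpha_2-\alpha_3)+k_i\varphi(s)$. By (2), $\ell_i$ ranges over all real polynomials of degree at most one. For $i\neq0$, the Laplace transforms satisfy

$$s(\mu_i\tilde S_i+k_i\tilde V_i)=[\mu_i(1-T)+k_isT]\,\tilde V_{i-1}=\frac{s\ell_i}{\gamma}\tilde V_{i-1}.$$

Substituting into (1) gives the transfer function of [1] in the form $\Gamma=\Gamma_{\rm a}/D$, where

$$\Gamma_{\rm a}=\frac{T^n}{\gamma}\Big[\varphi T^m+\sum_{i\in\mathcal P}\frac{s\ell_i}{\gamma}T^{m+i}\Big],\qquad D=1-\frac{s}{\gamma^2}\sum_{i\in\mathcal F}\ell_iT^{i-1}.\tag{4}$$

**Lemma 1.** The following statements hold.

1. The closed-loop characteristic polynomial is $\gamma^ND$.
2. $\Gamma_{\rm a}=aT^n/\gamma^{m+1}$, where $a$ is a real polynomial with $\deg a\le2m+1$ and $a(0)=\alpha_1^{m+1}$.
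3. If $m\ge1$, every real $a$ with $\deg a\le2m$ and $a(0)=\alpha_1^{m+1}$ arises from some looking-ahead gains.

*Proof:* With zero gains, the characteristic polynomial is $\gamma^N$. An extra acceleration $U$ of the CAV produces $\tilde V_0=sU/\gamma$ and does not affect the vehicles ahead. The sum in (1) then equals $(1-D)U$, so the matrix determinant lemma gives the first statement.

The second follows from

$$a=\varphi^{m+1}+s\sum_{l=0}^{m-1}\ell_{l-m}\varphi^l\gamma^{m-1-l}.$$

If this sum vanishes, then $\gamma$ divides $\ell_{-1}\varphi^{m-1}$, so $\ell_{-1}=0$. Dividing by $\gamma$ and repeating shows that all its terms vanish. By counting dimensions, the sum ranges over all real polynomials of degree at most $2m-1$. This proves the third statement. ∎

### C. The Rate Function

Let $y_*=\operatorname{arcosh}M$ and $t_+=\max(t,0)$. For $0\le\theta\le1$, define

$$\Psi(\theta)=\int_0^{y_*}\sqrt{(\theta^2-\operatorname{sech}^2y)_+}\,dy.$$

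This continuous function vanishes on $[0,1/M]$ and then increases strictly to $\Psi(1)=\log M$. For $1/M<\theta<1$,

$$\Psi(\theta)=\theta\operatorname{artanh}\frac{\chi_\theta}{\theta}-\operatorname{artanh}\chi_\theta,\qquad\chi_\theta=\sqrt{\frac{\theta^2M^2-1}{M^2-1}},\tag{5}$$

$$\Psi'(\theta)=\operatorname{artanh}\frac{\chi_\theta}{\theta}\le\log\frac{2M}{\sqrt{1-\theta}}.\tag{6}$$

To check the two identities, regard $y_*$ as a variable and use $\theta^2-\chi_\theta^2=(1-\theta^2)/\sinh^2y_*$. In each identity, both sides vanish at $\cosh y_*=1/\theta$ and have the same derivative in $y_*$. The same relation gives the inequality in (6).

## III. String Stability by Looking Ahead

### A. A Lower Bound on Amplification

Define the rational function $F$ by $F(-s^2)=\Gamma_{\rm a}(s)\Gamma_{\rm a}(-s)$. Then $F(\omega^2)=|\Gamma_{\rm a}(j\omega)|^2$ and $F(0)=1$. Put

$$L=\max_{0\le\omega\le\omega_c}|\Gamma_{\rm a}(j\omega)|.$$

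**Lemma 2.** Let $1/M\le\theta<1$ and $I=\xi^{-1}([\theta^2M^2,M^2])$. Off $I$, define

$$\chi=\sqrt{\frac{\theta^2M^2-\xi}{M^2-\xi}},\qquad\operatorname{Re}\chi>0.$$

For all looking-ahead gains,

$$|F|\le L^2\left|\frac{1+\chi}{1-\chi}\right|^N\left|\frac{\theta-\chi}{\theta+\chi}\right|^n\quad\text{off }I.\tag{7}$$

Consequently,

$$L\ge e^{N\Psi(n/N)}.\tag{8}$$

*Proof:* By Lemma 1, $F$ has poles only at the poles of $\xi$, where $F=O(|\xi|^N)$. At the zeros of $\xi$, including $x=\infty$, we have $F=O(|\xi|^n)$. Also,

$$1-\chi^2=\frac{M^2(1-\theta^2)}{M^2-\xi},\qquad\theta^2-\chi^2=\frac{(1-\theta^2)\xi}{M^2-\xi}.$$

Therefore

$$F\cdot\Big(\frac{1-\chi}{1+\chi}\Big)^N\Big(\frac{\theta+\chi}{\theta-\chi}\Big)^n$$

is holomorphic on the sphere minus $I$. As $x$ approaches $I$, $\chi$ approaches the imaginary axis or infinity, so both fractions tend to modulus one. By (3), $|F|\le L^2$ on $I$. The maximum principle gives (7).

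If $n/N>1/M$, take $\theta=n/N$ and $x=0$. Then $\chi=\chi_\theta$, and (5) gives (8). Otherwise, (8) only says that $L\ge1$. ∎

### B. A Design Based on Legendre Functions

Put $\nu=n+1$. Let $P_N^{(\nu)}$ be the $\nu$-th derivative of the Legendre polynomial of degree $N$. It has degree $m$ and is even or odd. The associated Legendre equation states that

$$f(y)=\operatorname{sech}^\nu(y)\,P_N^{(\nu)}(\tanh y)$$

satisfies

$$f''=Wf,\qquad W(y)=\nu^2-N(N+1)\operatorname{sech}^2y.$$

For large $y$, $f$ is positive and decreases to zero. Since $f$ is even or odd, it has a largest critical point $y_0\ge0$. The next lemma is proved in Appendix A.

**Lemma 3.** The following statements hold.

1. $|f|\le f(y_0)$ everywhere. On $[y_0,\infty)$, we have $f>0$ and $\sqrt{W_+}\le-f'/f\le\nu$.
2. We have $y_0\ge y_*$ whenever
$$N\ge M(n+1)+5(M^2N)^{1/3}.\tag{9}$$
3. If $y_0<y_*$, then $E:=f(y_0)/f(y_*)\le CN^{3/2}e^{N\Psi(n/N)}$.

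Let $\bar y=\max(y_0,y_*)$. Define $y(\omega)\ge0$ and $\rho(\omega)$ by

$$\cosh y(\omega)=\frac{\cosh\bar y}{|T(j\omega)|},\qquad\rho(\omega)=\frac{|f(y(\omega))|}{f(\bar y)}.$$

This is possible because $|T(j\omega)|\le M\le\cosh\bar y$.

**Lemma 4.** If $m\ge1$, there are looking-ahead gains for which

$$|\Gamma_{\rm a}(j\omega)|=\frac{\alpha_1}{|\varphi(j\omega)|}\,\rho(\omega).\tag{10}$$

If $m=0$, then $|\Gamma_{\rm a}(j\omega)|=\rho(\omega)$.

*Proof:* We have $\tanh^2y(\omega)=1-\xi\operatorname{sech}^2\bar y$. By the parity of $P_N^{(\nu)}$, it follows that $\rho^2=\xi^\nu Z(\xi)$ for a real polynomial $Z$ with $\deg Z\le m$ and $Z(1)=1$. This settles $m=0$, where $\Gamma_{\rm a}=T^\nu$.

For $m\ge1$, the polynomial $q^mZ(p/q)$ has degree at most $2m$ and is nonnegative for $x\ge0$. By spectral factorization, it equals $|a_0(j\omega)|^2$ for a real polynomial $a_0$ with $\deg a_0\le2m$ and $a_0(0)=\alpha_1^m$. Lemma 1 realizes $a=\alpha_1a_0$, which gives (10). ∎

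### C. The Threshold

**Theorem 1.** Suppose that all looking-behind gains are zero.

1. If an admissible design exists, then $N\ge Mn$. For all sufficiently large $n$, moreover, $N\ge Mn+cn^{1/3}$.
2. An admissible design exists if $y_0\ge y_*$, and in particular if (9) holds.

Hence the smallest $m$ that permits an admissible design is $(M-1)n+\Theta(n^{1/3})$ as $n\to\infty$.

*Proof:* Here $D=1$, so the closed loop is stable and $\Gamma=\Gamma_{\rm a}$. If $y_0\ge y_*$, then $m\ge1$, since $y_0=0$ for $m=0$. Lemma 3 gives $\rho\le1$. As $|\varphi(j\omega)|>\alpha_1$ for $\omega>0$, the design (10) is admissible.

Conversely, an admissible design has $L=1$, so (8) gives $N\ge Mn$. Suppose that there are admissible designs with $n\to\infty$ and $N-Mn=o(n^{1/3})$. Apply (7) with $\theta=1/M$. Then $I=[0,\omega_c^2]$ and $\chi^2=-bx+O(x^2)$ for a constant $b>0$. For small complex $x\notin I$, Taylor expansion gives

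$$\log|F|\le2(N-Mn)\operatorname{Re}\chi-\tfrac23(M^3n-N)\operatorname{Re}\chi^3+Cn|\chi|^5 .$$

On $I$ we have $|F|\le1$. Thus the functions $X\mapsto F(n^{-2/3}X/b)$ are eventually holomorphic and uniformly bounded on each compact set. By Montel's theorem, a subsequence converges to an entire function $F_\infty$. It is real on the real axis and satisfies

$$F_\infty(0)=1,\qquad F_\infty(X)\le1\quad(X\ge0),\qquad F_\infty(X)\le e^{-\frac23(M^3-M)|X|^{3/2}}\quad(X<0).$$

So $0$ is a maximum on the real axis, and $F_\infty(X)=1+O(X^2)$. This contradicts the last inequality. ∎

**Remark 1.** Asymptotically, each vehicle ahead pays for $1/(M-1)$ followers. If $m'$ further HDVs ahead lie outside the communication range, $\Gamma$ is multiplied by $T^{m'}$, and Theorem 1 applies with $n+m'$ in place of $n$. The theorem therefore also gives the smallest range needed by a CCC vehicle of the form (1) at the tail of a long string.

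## IV. The Cost of Looking Behind

For $1\le r\le n$, consider admissible designs with $\mu_i=k_i=0$ for $i>r$. Let $K_r(m,n)$ be the infimum, over these designs, of the largest absolute looking-behind gain. The looking-ahead gains remain unrestricted.

If the looking-behind gains of such a design are bounded by $K$, then (4) gives

$$|D(s)|\le1+CKM^r\qquad(\operatorname{Re}s\ge0).\tag{11}$$

### A. Limited Communication Range

**Theorem 2.** For all $m\ge0$ and $1\le r\le n$,

$$cM^{-r}\big(e^{N\Psi(n/N)}-1\big)\le K_r(m,n)\le CN^2e^{N\Psi(n/N)}.$$

In particular, if $N\to\infty$, $n/N\to\theta>1/M$ and $r=o(N)$, then $N^{-1}\log K_r(m,n)\to\Psi(\theta)$.

*Proof:* Admissibility implies $|\Gamma_{\rm a}|\le|D|$ on the imaginary axis. The lower bound follows from (8) and (11).

For the upper bound, it suffices to take $r=1$. By Theorem 1, we may assume $y_0<y_*$. Use the looking-ahead gains of Lemma 4, so that $|\Gamma_{\rm a}|\le\rho$.

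We first bound $\rho$. For $\omega\le\omega_c$, Lemma 3 gives $\rho\le\min(E,e^{\nu(y_*-y(\omega))})$, and $0\le y_*-y(\omega)\le C\omega^2$. Using the exponential bound when $N\omega^2\le1$, and $E$ otherwise, we get

$$\rho^2\le1+CNE^2\omega^2\qquad(0\le\omega\le\omega_c).\tag{12}$$

Since (9) fails, $N\le C\nu$. Hence $W\ge9\nu^2/16\ge9/4$ for all $y$ beyond a constant, and there $-f'/f\ge3/2$. As $e^{-y(\omega)}\le C/\omega$, we obtain

$$\rho\le\min(1,C\omega^{-3/2})\qquad(\omega\ge\omega_c).\tag{13}$$

Now choose $\ell_1=-g(s+\alpha_2)$ with $g=C_1\sqrt N\,E$ and $C_1$ large. The gains $\mu_1,k_1$ are $O(g)$, which is within the claimed bound by Lemma 3. Write $\sigma=s^2+\alpha_2s$ and $g=\alpha_1(\Lambda+\Lambda^{-1}-2)$ with $\Lambda>1$. Then

$$D=1+\frac{g\sigma}{\gamma^2}=\frac{(\sigma+\alpha_1\Lambda)(\sigma+\alpha_1/\Lambda)}{\gamma^2}.$$

Both quadratic factors have positive coefficients, so the closed loop is stable by Lemma 1. It remains to show that $|D(j\omega)|>\rho(\omega)$ for $\omega>0$. Fix $c_1$ such that $|\sigma/\gamma^2|\ge c_1/\omega^2$ for $\omega\ge\omega_c$.

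*Case 1: $0<\omega\le\omega_c$.* Here $|\sigma/\gamma^2|\ge c\omega$. The function $\operatorname{Re}(\sigma/\gamma^2)$ is smooth, even in $\omega$ and zero at $0$. Hence $|D|^2\ge1+(cg^2-Cg)\omega^2$, which exceeds (12) for large $C_1$.

*Case 2: $\omega_c^2\le\omega^2\le c_1g/3$.* Here $|D|\ge2>\rho$.

*Case 3: $\omega^2\ge c_1g/3$.* Take the imaginary part of the first quadratic factor and the real part of the second. This gives $|D|\ge\alpha_2\omega(\omega^2-\alpha_1)/|\gamma|^2\ge c/\omega$, which exceeds (13) for large $C_1$. ∎

### B. Unlimited Communication Range

The lower bound of Theorem 2 gives no exponential growth for $r=n$. Distant followers deliver signals already amplified by up to $M^n$, and one might hope to use this amplification in place of large gains. Closed-loop stability rules this out.

**Theorem 3.** For every $\varepsilon>0$, there are $c_\varepsilon>0$ and $N_\varepsilon$ such that

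$$K_n(m,n)\ge e^{c_\varepsilon N}\qquad\text{whenever }N\ge N_\varepsilon\text{ and }n\ge(1/M+\varepsilon)N.$$

*Proof:* Otherwise there is a sequence of admissible designs with $N\to\infty$ and $n\ge(1/M+\varepsilon)N$, whose looking-behind gains are bounded by $K\ge1$ with $\log K=o(N)$. We use standard facts on harmonic and subharmonic functions [14].

*Step 1: $v=N^{-1}\log|D|$ tends to zero locally uniformly in $\operatorname{Re}s>0$, along a subsequence.*

By stability, $D$ has no zeros in this half-plane, so $v$ is harmonic there. By (11), the functions $v$ are uniformly bounded above.

Fix $R$ such that $|T|\le1/2$ for $|s|\ge R$. In that region, $D$ is holomorphic, $|D|\le CK$ and $D(\infty)=1$. By Jensen's inequality, $\log|D|$ has nonnegative mean on $|s|=2R$. Hence $\log|D|\ge-3\log(CK)$ at some point of the quarter circle $|s|=2R$, $|\arg s|\le\pi/4$.

By Harnack's principle, a subsequence of $v$ converges locally uniformly to a harmonic function on the half-plane. The limit is nonpositive where $|s|>R$ and vanishes at a point of the quarter circle. It is therefore zero near that point by the maximum principle, and zero everywhere by real analyticity.

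*Step 2: $\log L=o(N)$ along this subsequence.*

Since $\Gamma$ is stable and bounded by one on the imaginary axis, $|\Gamma_{\rm a}|\le|D|$ for $\operatorname{Re}s\ge0$. The function $\Gamma_{\rm a}(s)\,(\gamma(s)/\gamma(-s))^N$ is bounded and holomorphic in the left half-plane. By (11) and the maximum principle, its modulus there is at most $1+CKM^n$. It follows that $u=N^{-1}\log|\Gamma_{\rm a}|$ is subharmonic and at most $C$ on a fixed strip $|\operatorname{Re}s|\le\delta_0$, for large $N$.

For $0<\delta<\delta_0$ and $0\le\omega\le\omega_c$, consider the truncated disc

$$\{s:\ |s-j\omega|<\delta_0,\ \operatorname{Re}s<\delta\}.$$

On its straight side, Step 1 gives $u\le v=o(1)$, uniformly in $\omega$. Its curved side has harmonic measure $\eta(\delta)$ at $j\omega$, and $\eta(\delta)\to0$ as $\delta\to0$. Thus $u(j\omega)\le o(1)+C\eta(\delta)$. Letting $N\to\infty$ and then $\delta\to0$ proves the claim.

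Step 2 contradicts (8), which gives $\log L\ge N\Psi(1/M+\varepsilon)$. ∎

Theorems 1 and 3 describe a sharp transition for long strings. No looking behind is needed when $n/N\le1/M-\varepsilon$, and exponential gains are needed when $n/N\ge1/M+\varepsilon$.

**Remark 2.** Retuning the CAV's own gains by subexponential factors does not avoid Theorem 3. Replace $\alpha_1,\alpha_2,\alpha_3$ in (1) by $\beta_1,\beta_2,\beta_3$. Then $D$ acquires the term $((\beta_2-\alpha_2)s+\beta_1-\alpha_1)/\gamma$, and the right side of (8) acquires the factor $|\beta_1|/\alpha_1$. The proof is unchanged as long as $|\beta_1|$, $1/|\beta_1|$ and $|\beta_2|$ are at most $e^{o(N)}$.

## V. Bounded Gains and an Example

### A. A Common Bound on All Gains

The design of Section III constrains only the tail vehicle, and its gains may be large. At a more generous ratio $m/n$, both drawbacks disappear. The next lemma is proved in Appendix B.

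**Lemma 5.** There is a real polynomial $\Pi$ with $\Pi(1)=1$ such that

$$|\Pi(T(j\omega))|\max(1,|T(j\omega)|)\le1\qquad(\omega\in\mathbb R),$$

and the absolute values of the coefficients of $\Pi^d$ sum to at most $C$ for every integer $d\ge1$.

**Theorem 4.** There is $C_2$ such that, if $m\ge C_2n$, an admissible design exists with no looking behind and with all gains bounded by $C_2$. It satisfies $|\tilde V_i/\tilde V_{\rm h}|<1$ at every frequency $\omega>0$, for every $0\le i\le n$.

*Proof:* Take $C_2\ge2\deg\Pi$, so that $\Pi^{n+1}(\zeta)=\sum_{l=0}^mb_l\zeta^l$. Choose

$$k_{-1}=-\alpha_3,\qquad\mu_{l-m}=\alpha_1(b_0+\dots+b_l)\quad(0\le l<m),$$

and set all other gains to zero. By Lemma 5, the gains are bounded by a constant. The closed loop is stable since $D=1$.

The bracket in (4) equals

$$\alpha_1T^m+(1-T)\sum_{l=0}^{m-1}\mu_{l-m}T^l=\alpha_1\Pi^{n+1}(T).$$

Therefore, for $\omega>0$,

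$$|\tilde V_i/\tilde V_{\rm h}|=\frac{\alpha_1}{|\varphi|}\,|\Pi(T)|^{n+1}|T|^{i+1}\le\frac{\alpha_1}{|\varphi|}<1.\qquad∎$$

**Corollary 1.** Let $n^*(m,K)$ be the largest $n$ for which some admissible design has all its gains bounded by $K$. There is $K_0$ such that, for all $m\ge0$ and $K\ge K_0$,

$$c\,(m+\log K)\le n^*(m,K)\le C\,(m+\log K).$$

*Proof:* Put $\varepsilon=(1-1/M)/2$. If $n<(1/M+\varepsilon)N$, then $n\le C(m+1)$. Otherwise Theorem 3 gives $N\le\max(N_\varepsilon,c_\varepsilon^{-1}\log K)$. This proves the upper bound.

With zero looking-ahead gains, $\Gamma=T^N/D$. Hence the design of Theorem 2 for the pair $(0,N-1)$, which uses only the first follower, is also admissible for $(m,n)$. Its gains are at most $CN^2M^N$, so it is available whenever $N\le c_2\log K$. If $m\le\frac12c_2\log K$, this gives $n^*\ge\frac12c_2\log K-2$. Otherwise Theorem 4 gives $n^*\ge m/C_2-1$. For large $K_0$, either bound implies the claim. ∎

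### B. A Numerical Example

The parameters used in [1] are $\alpha_1=0.3\pi$, $\alpha_2=1.5$ and $\alpha_3=0.9$. Maximizing $\xi$ gives

$$\tanh^2y_*=1-M^{-2}=\alpha_3^{-4}\Big(\sqrt{\alpha_1^2+\alpha_3^2\omega_c^2}-\alpha_1\Big)^2\approx0.046659 .$$

So $M\approx1.02418$, and each vehicle ahead asymptotically pays for about $41.36$ followers.

For $m=2$, the polynomial $P_N^{(\nu)}(t)$ is proportional to $(2\nu+3)t^2-1$, and

$$\tanh^2y_0=\frac{5\nu+6}{(2\nu+3)(\nu+2)}.$$

This exceeds $\tanh^2y_*$ for $\nu\le51$. By Theorem 1, looking at the two vehicles ahead suffices for up to $50$ followers, and cannot suffice for more than $124$. The case $m=n=2$ studied in [1] lies far below the threshold, so our results do not conflict with its computations.

## VI. Conclusions

For static LCC in the linearized model with identical drivers, head-to-tail string stability has a sharp threshold at $n/N=1/M$. Below it, looking ahead with unrestricted gains suffices. Above it, looking behind is necessary and requires exponential gains, whatever the range. Under a common gain bound, the number of followers grows linearly with the range ahead and only logarithmically with the bound.

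We have not determined the best ratio $n/m$ under bounded looking-ahead gains, or the exact exponent when all followers are monitored. The results do not cover controllers with internal states, delays, heterogeneous drivers or nonlinear effects. They also do not cover perturbations that start behind the CAV, which only looking behind can detect.

## Appendices

### A. Proof of Lemma 3

*Statement 1.* On $(y_0,\infty)$ we have $f'<0$ and $f\to0$, so $f>0$ on $[y_0,\infty)$. The function $W$ increases on $[0,\infty)$. We have $W(y_0)<0$, since otherwise $f''>0$ to the right of $y_0$, contradicting $f'<0$.

On $[0,y_0]$, Sonin's function $f^2-f'^2/W$ dominates $f^2$ and has derivative $f'^2W'/W^2\ge0$. Hence $|f|\le f(y_0)$.

On $[y_0,\infty)$, put $h=-f'/f\ge0$. Then

$$h(y_0)=0,\qquad h(\infty)=\nu,\qquad h'=h^2-W,\qquad h''\le2hh'.$$

If $h'$ were negative somewhere, it would be nonincreasing from that point on, contradicting $h\ge0$. Thus $h'\ge0$, which gives $\sqrt{W_+}\le h\le\nu$.

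*Statement 2.* Put $\delta=(\pi M/(2N))^{2/3}$. On $[0,y_*+\delta]$ we have $\cosh y\le Me^\delta$. By (9) and $3(\pi/2)^{2/3}<5$,

$$-M^2W\ge N^2(1-2\delta)-M^2\nu^2\ge N(N-M\nu)-2\delta N^2\ge\delta N^2 .$$

Hence $-W\ge(\pi/(2\delta))^2$ on this interval. If $y_0<y_*$, then $h'\ge h^2+(\pi/(2\delta))^2$ on $[y_0,y_0+\delta]$. Comparison with the tangent function makes $h$ blow up there, which is impossible.

*Statement 3.* Since $h\ge\sqrt{W_+}$, we have $h(h-\sqrt{W_+})\le h^2-W_+\le h'$. Use the resulting bound $h\le\sqrt{W_+}+h'/h$ where $h\ge1$, and $h<1$ elsewhere. As $h$ is nondecreasing,

$$\log E=\int_{y_0}^{y_*}h\,dy\le y_*+\log\nu+\int_0^{y_*}\sqrt{W_+}\,dy\le y_*+\log N+N\Psi(\nu/N).$$

By (6),

$$N\Psi(\nu/N)-N\Psi(n/N)\le N\int_{1-1/N}^1\log\frac{2M}{\sqrt{1-\theta}}\,d\theta\le C+\tfrac12\log N .$$

Combining the two bounds proves the statement. ∎

### B. Proof of Lemma 5

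Let $\mathcal C$ be the union of the unit circle and the Nyquist curve $\{T(j\omega):\omega\in\mathbb R\}\cup\{0\}$. For $\omega>0$,

$$|\gamma|^2\operatorname{Im}T(j\omega)=-\omega\big(\alpha_1(\alpha_2-\alpha_3)+\alpha_3\omega^2\big)<0 .$$

So $\mathcal C$ misses the ray $(1,\infty)$. There is also a constant $B$ with

$$\Big|\operatorname{Re}\frac1{1-\zeta}\Big|\le B\qquad(\zeta\in\mathcal C\setminus\{1\}).\tag{14}$$

On the circle, this real part equals $1/2$. On the Nyquist curve, it is bounded because $1/(1-T)=\gamma/(s(s+\alpha_2-\alpha_3))$ is proper and its only pole on the axis is a simple pole at $0$ with real residue.

Put

$$Q_0(\zeta)=\frac1{1+(B+2)(1-\zeta)}=1+(1-\zeta)R_0(\zeta),\qquad R_0=-(B+2)Q_0.$$

The pole of $R_0$ lies on $(1,\infty)$, hence in the unbounded component of the complement of $\mathcal C$. By Runge's theorem, $R_0$ can be approximated uniformly on $\mathcal C$ by a polynomial $R_1$. By symmetry, we may take $R_1$ real.

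Let $Q=1+(1-\zeta)R_1$ and $w=(1-\zeta)Q$. For a close enough approximation, $|Q|\ge c$ on $\mathcal C$, and on $\mathcal C\setminus\{1\}$,

$$\operatorname{Re}\frac1w=\operatorname{Re}\Big(\frac1{1-\zeta}+B+2+\frac{R_0-R_1}{QQ_0}\Big)\ge1 .$$

Therefore $\Pi_0=1-w$ satisfies $\Pi_0(1)=\Pi_0'(1)=1$ and

$$|\Pi_0(\zeta)|^2\le1-|w|^2\le e^{-c|1-\zeta|^2}\qquad(\zeta\in\mathcal C).$$

By (14), $|\zeta|^2\le1+(2B+1)|1-\zeta|^2$ on $\mathcal C$. So a sufficiently high fixed power $\Pi$ of $\Pi_0$ has the first property in the lemma.

For the coefficient bound, write $\Pi_0^d=\sum_lb_l\zeta^l$ and $\psi(t)=e^{-jt}\Pi_0(e^{jt})$. On $[-\pi,\pi]$ we have $|\psi|\le e^{-ct^2}$. Since $\psi'(0)=0$, we also have $|\psi'|\le C|t|$. Parseval's identity for $\psi^d$ and its derivative gives

$$\sum_lb_l^2\le Cd^{-1/2},\qquad\sum_l(l-d)^2b_l^2\le Cd^{1/2}.$$

By the Cauchy–Schwarz inequality,

$$\Big(\sum_l|b_l|\Big)^2\le\sum_l\big(d+(l-d)^2\big)b_l^2\cdot\sum_l\frac1{d+(l-d)^2}\le C .$$

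Every power of $\Pi$ is a power of $\Pi_0$, so the lemma follows. ∎
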